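# A Short Proof of Universality for Deep Random Feature Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the universality theorem of Bosch, Panahi and Hassibi, which compares regularized regression on deep random features with regression on a noisy linear Gaussian network. The proof has two steps. First, two Gaussian integrations by parts show that every function of the feature matrix with three derivatives controlled in operator norm is universal. Second, the implicit function theorem shows that the training error is such a function. The original statement needs two corrections, both forced by counterexamples. The loss must be normalized, and the worst-case rate for statistics of the minimizer is $n^{-1/3}$ up to logarithms. We prove this rate, and recover the stated rate $n^{-1/2}$ under either of two simple conditions.

## 1 Introduction

A deep random feature (DRF) model is a neural network whose hidden layers are drawn at random and whose last layer is trained. It extends the random features of [10]. The main universality theorem of Bosch, Panahi and Hassibi [2, Theorem 3] concerns the regime where the sample size and all widths grow proportionally. It asserts that each hidden layer can be replaced by a linear layer with Gaussian noise, with little effect on the training error or on smooth statistics of the minimizer. Their argument passes to the Legendre dual, removes one feature at a time, approximates the new optimizer by a Newton step, and expands the change in the optimal value.

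Our proof uses none of these steps. First, we compare the two networks for an arbitrary function of the feature matrix whose derivatives are controlled *when matrices are measured in operator norm*. No optimization appears in this step. Second, we observe that the training error is such a function, because the objective is strongly convex and sees the feature matrix only through a matrix-vector product. Depth adds little work, since this class of functions is closed under affine substitutions.

The theorem is false exactly as printed, so we prove a corrected statement. It keeps the deterministic data, the non-separable regularizer, the dictionary and the appended noise of [2]. The changes are as follows.

- We add one normalization of the loss, A6 below. Without it, both conclusions can fail.
- The training error is then universal at the stated rate $\mathrm{polylog}(n)/\sqrt n$.
- For the minimizer, the stated rate holds if the loss has bounded curvature, or if fourth derivatives obey the same bounds as third derivatives. In general the rate is $\mathrm{polylog}(n)/n^{1/3}$, and this exponent is optimal.

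## 2 Related Works

For one hidden layer and independent samples, universality was proved by Hu and Lu [6], and in a broader framework by Montanari and Saeed [7]. Both rely on a central limit theorem for delocalized projections of the features. For deep networks, Fan and Wang [5] determined the kernel spectrum. Schröder, Cui, Dmitriev and Loureiro [11] treated ridge regression and conjectured an extension to convex losses. We know of no argument for the present setting other than that of [2]. Failures of universality caused by non-Gaussian projections, as in our third counterexample, are studied in [14].

Several of our ingredients are borrowed. The layer-by-layer replacement comes from [2]. Theorem 2 has counterparts in [2, 5, 11], and we prove it again here. Perturbing the regularizer to reach the minimizer is standard [2, 6]. Invariance principles for smooth functions go back to Lindeberg; see [3]. Nourdin, Peccati and Viens [8] proved universality by combining interpolation with the Gaussian covariance identity, and differentiating the resulting kernel once more is the idea behind second order Poincaré inequalities [4]. Extracting the diagonal of a multilinear form with random signs is classical. The new point is to combine these tools with operator-norm smoothness, through Lemma 3.

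### 2.1 Paper Outline

Section 3 fixes the model and the assumptions. Section 4 states the results for one layer and then for many. Section 5 shows that the corrections are needed and discusses a second scaling that appears in [2]. Appendices A–C contain the entire proof of the main theorem. Appendices D and E serve only Section 5.

## 3 Setup and Assumptions

### 3.1 Random Feature Model and Preliminaries

Let $X\in\mathbb R^{p_0\times n}$ hold the data as columns, and let $y_1,\dots,y_n$ be the labels. Both are deterministic. Fix a depth $L\ge1$, set $X^{(0)}=\Gamma^{(0)}=X$, and define
$$X^{(l)}=\sigma(W^{(l)}X^{(l-1)}),\qquad \Gamma^{(l)}=\rho_{1,l}W^{(l)}\Gamma^{(l-1)}+\rho_{2,l}\Xi^{(l)},\qquad 1\le l\le L.$$
Here $\sigma$ acts entrywise and $\Xi^{(l)}$ is a standard Gaussian $p_l\times n$ matrix. With $\xi\sim\mathcal N(0,1)$ and $\alpha_0=1$, the constants are
$$\alpha_l^2=\mathbb E\sigma(\alpha_{l-1}\xi)^2,\qquad \rho_{1,l}=\mathbb E\sigma'(\alpha_{l-1}\xi),\qquad \rho_{2,l}^2=\alpha_l^2-\alpha_{l-1}^2\rho_{1,l}^2.$$
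Let $V$ be a standard Gaussian $q\times n$ matrix with $q=O(n)$, and let $D$ be an $m\times(p_L+q)$ dictionary of bounded operator norm. The matrices to be compared are
$$F=D\begin{bmatrix}X^{(L)}\\ V\end{bmatrix},\qquad G=D\begin{bmatrix}\Gamma^{(L)}\\ V\end{bmatrix}.$$
We write $\mathcal E_{train}(F)$ and $\hat\theta_F$ for the value and the solution of
$$\min_{\theta\in\mathbb R^m}\ \frac1n\sum_{k=1}^n\ell\Big(\frac{(F^T\theta)_k}{\sqrt{p_L}},y_k\Big)+R(\theta),\tag{1}$$
and likewise for $G$. This is problem (2) of [2].

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix. Derivatives are multilinear maps with the induced norm, and those assumed bounded are understood to be continuous. Primes on $\ell$ refer to its first argument. Constants $C,c>0$ do not depend on $n$, which is taken large.

### 3.2 Necessary Assumptions

The first five assumptions are those of [2].

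- **A1.** $R$ is $\mu$-strongly convex, is minimized at $0$, and satisfies $\|\nabla^2R\|,\|\nabla^3R\|\le C$.
- **A2.** $\ell''\ge1/(Cn)$ and $|\ell'''|\le Cn$. The minimizers $t_k^*$ of $\ell(\cdot,y_k)$ satisfy $\|t^*\|\le C\sqrt n$.
- **A3.** $\sigma$ is odd and has bounded derivatives, of which we use the first two.
- **A4.** Each ratio $p_l/n$ tends to a positive constant.
- **A5.** $W^{(l)}\in\mathbb R^{p_l\times p_{l-1}}$ has independent $\mathcal N(0,1/p_{l-1})$ entries. All weight and noise matrices are independent.

We add that the bound $Cn$ of A2 also holds for the lower derivatives at the origin.

- **A6.** $\max_k\ell''(0,y_k)\le Cn$ and $\big(\sum_k\ell'(0,y_k)^2\big)^{1/2}\le Cn$.

**Remark 1.** Given A2, assumption A6 is automatic if $\ell''\le C\sqrt n$. It also admits $\ell(t,y)=\frac12(\sqrt{p_L}\,t-y)^2$ with $\|y\|\le C\sqrt n$. This is least squares without the factor $p_L^{-1/2}$, the loss to which [2, Section 5] applies the theorem.

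**Remark 2.** We use only convexity of $\ell$, not strong convexity. We also do not need the smoothness of the two kernel functions that [2] includes in A3. If $\sigma\equiv0$ then $F=G$, so we may assume that all $\alpha_l>0$.

Fix $\beta\ge1$ and put
$$\epsilon_n=\frac{(\log n)^\beta}{\sqrt n},\qquad \delta_n=(\log n)^{3/2}\epsilon_n.$$

**Definition 1.** A positive semidefinite $n\times n$ matrix $Q$ is *$a$-regular* if $\|Q\|\le C$ and every entry of $Q-a^2I$ is at most $C\epsilon_n$ in absolute value. The data are *regular* if $X^TX/p_0$ is $1$-regular.

Since $\beta$ is arbitrary, this is the regularity condition of [2].

## 4 Universality

### 4.1 Universality of a Single Layer

**Definition 2.** A $C^3$ function $f$ of a matrix is *$(B,b)$-tame* if, for $r=1,2,3$ and all $A,\Delta_1,\dots,\Delta_r$,
$$|\nabla^rf(A)[\Delta_1,\dots,\Delta_r]|\le B(1+\|A\|)^b\,\|\Delta_1\|\cdots\|\Delta_r\|.$$
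It is *tame* if $B$ and $b$ do not depend on $n$.

**Theorem 1.** *Assume A3 and let $p\le Cn$. Let $Z,\Gamma\in\mathbb R^{p\times n}$ have independent rows with laws $\mathcal N(0,Q)$ and $\mathcal N(0,K')$ respectively, where $\|Q\|,\|K'\|\le C$. Let $K$ be the covariance of a row of $\sigma(Z)$. For fixed $b$, every $(B,b)$-tame $f$ satisfies*
$$\Big|\mathbb Ef\Big(\frac{\sigma(Z)}{\sqrt n}\Big)-\mathbb Ef\Big(\frac{\Gamma}{\sqrt n}\Big)\Big|\le CB(\log n)^{3/2}\Big(\|K-K'\|+\frac1{\sqrt n}\Big).$$

#### 4.1.1 Proof Sketch

We interpolate between the two matrices and integrate by parts twice. Apart from the covariance mismatch, what remains is $n^{-3/2}$ times a sum of $O(n^2)$ third derivatives, taken in directions supported on one row. A termwise bound would give only $O(\sqrt n)$. However, if we pick one direction at random from each row, their sum still has operator norm $O(\sqrt{\log n})$. So $p$ terms together cost about as much as one, which gains the missing factor $n$. Appendix B gives the details.

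### 4.2 Multiple Layers

The next result controls the covariance mismatch and lets us move on to the following layer.

**Theorem 2.** *In the setting of Theorem 1, let $p=p_l$ and let $Q$ be $\alpha_{l-1}$-regular. Then*
$$\|K-\rho_{1,l}^2Q-\rho_{2,l}^2I\|\le C\epsilon_n,$$
*and $\sigma(Z)^T\sigma(Z)/p_l$ is $\alpha_l$-regular with probability at least $1-Ce^{-c\log^2n}$.*

We can now state the main result.

**Theorem 3.** *Assume A1–A6 and let the data be regular.*

1. *If $\psi:\mathbb R\to\mathbb R$ has bounded derivatives of orders one to three, then*
$$|\mathbb E\psi(\mathcal E_{train}(F))-\mathbb E\psi(\mathcal E_{train}(G))|\le C\delta_n.\tag{2}$$
2. *If $h:\mathbb R^m\to\mathbb R$ satisfies $|h|,\|\nabla^2h\|,\|\nabla^3h\|\le C$, then*
$$|\mathbb Eh(\hat\theta_F)-\mathbb Eh(\hat\theta_G)|\le C\delta_n^{2/3}.\tag{3}$$
*The right side of (3) improves to $C\delta_n$ in each of the following cases:*
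   - *(a) $\sum_k\ell'(0,y_k)^2\le Cn$, which follows from A2 when $\ell''\le C$;*
   - *(b) $\|\nabla^4R\|\le C$ and $|\ell''''|\le Cn$.*

#### 4.2.1 Proof Sketch

We linearize the layers from last to first. The layers already replaced act as an affine map, which preserves tameness. Theorems 1 and 2 therefore give
$$|\mathbb Ef(F/\sqrt n)-\mathbb Ef(G/\sqrt n)|\le C\delta_n\qquad\text{for every tame }f.\tag{4}$$
The training error is tame, and in case (b) so is $h(\hat\theta)$. In general, $h(\hat\theta)$ is a derivative of the optimal value under a perturbation of $R$, and we approximate it by a central difference. In case (a), both minimizers are within $O(n^{-1/2})$ of the origin. Appendix C gives the details.

## 5 Sharpness and Scaling

The appendix of [2] omits the factor $p_L^{-1/2}$ from (1). We call the result the *unscaled problem*. By Remark 1, Theorem 3 covers it for the square loss. The first two parts of the next theorem justify our corrections. The third shows that the unscaled statement fails for general smooth losses.

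**Theorem 4.** *Each of the following occurs with $L=1$, $\sigma=\tanh$, regular data, assumptions A1–A5, and a loss function that does not depend on $n$.*

1. *Neither the left side of (2) nor that of (3) tends to zero.*
2. *A6 holds, and the left side of (3) is at least $cn^{-1/3}$.*
3. *For the unscaled problem, with $\ell''$ and $\ell'''$ bounded, the left side of (2) does not tend to zero.*

Thus A6 cannot be omitted, although we do not claim that it is the weakest possible normalization. The obstruction in part 3 is one large coordinate of the minimizer. A symmetry rules this out, and our method then applies again, for example to ridge-regularized logistic regression.

**Theorem 5.** *Consider the unscaled problem with regular data, A1 and A3–A5. Suppose that $R$ is even and that $\ell$ is convex with $|\ell'|,|\ell''|,|\ell'''|\le C$. Then (2) holds, and (3) holds with right side $C\delta_n^{1/2}$.*

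## 6 Conclusion

Universality of DRF models follows from the comparison (4), which makes no reference to learning. The optimization problem enters only through the smoothness of its solution. The same comparison applies to any other tame statistic of the features.

## References

[1] S. Bobkov, F. Götze, and C. Houdré. On Gaussian and Bernoulli covariance representations. *Bernoulli*, 7(3):439–451, 2001.

[2] D. Bosch, A. Panahi, and B. Hassibi. Precise asymptotic analysis of deep random feature models. *COLT*, PMLR 195:4132–4179, 2023. Statements and numbering refer to the arXiv version of February 2023.

[3] S. Chatterjee. A generalization of the Lindeberg principle. *Annals of Probability*, 34, 2006.

[4] S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probability Theory and Related Fields*, 143, 2009.

[5] Z. Fan and Z. Wang. Spectra of the conjugate kernel and neural tangent kernel for linear-width neural networks. *NeurIPS*, 2020.

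[6] H. Hu and Y. M. Lu. Universality laws for high-dimensional learning with random features. *IEEE Transactions on Information Theory*, 69, 2023.

[7] A. Montanari and B. Saeed. Universality of empirical risk minimization. *COLT*, 2022.

[8] I. Nourdin, G. Peccati, and F. Viens. Comparison inequalities on Wiener space. arXiv:1306.2430, 2013.

[9] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Lecture Notes in Mathematics* 1206, Springer, 1986.

[10] A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.

[11] D. Schröder, H. Cui, D. Dmitriev, and B. Loureiro. Deterministic equivalent and error universality of deep random features learning. *ICML*, 2023.

[12] J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

[13] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

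[14] C. Yaakoubi, C. Louart, M. Tiomoko, and Z. Liao. Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization. arXiv:2604.03146, 2026.

## A Technical Lemmas

We use three standard tail bounds.

- *Gaussian concentration* [13]. A $1$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-ct^2}$.
- *Bernstein's inequality* [13]. An average of $p$ independent variables of bounded subexponential norm deviates from its mean by more than $t\le1$ with probability at most $2e^{-cpt^2}$.
- *The matrix Chernoff bound* [12, Theorem 1.1]. Let $Y_j$ be independent $n\times n$ matrices with $0\preceq Y_j\preceq I$ and $\|\sum_j\mathbb EY_j\|\le\nu$. Then $\Pr(\|\sum_jY_j\|\ge t)\le n(e\nu/t)^t$ for $t\ge\nu$.

The first lemma is the Gaussian covariance identity; see [1]. For a centered Gaussian vector $g$, write $g^*=rg+\sqrt{1-r^2}\,g'$, where $g'$ is a copy of $g$, $r$ is uniform on $[0,1]$, and $g,g',r$ are independent.

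**Lemma 1.** *If $g\sim\mathcal N(0,\Sigma)$ and $u,v$ are $C^1$ with polynomially bounded gradients, then*
$$\mathrm{Cov}(u(g),v(g))=\mathbb E[\nabla u(g^*)^T\Sigma\,\nabla v(g)].$$

*Proof.* By mollification we may take $u$ smooth. Differentiate $\mathbb E[u(rg+\sqrt{1-r^2}g')v(g)]$ in $r$, and integrate by parts in $g$ and $g'$. The two terms containing $\nabla^2u$ cancel, leaving $\mathbb E[\nabla u^T\Sigma\nabla v]$. Now integrate over $r\in[0,1]$. ∎

**Lemma 2.** *Let $Z$ have at most $Cn$ rows and columns, with independent $\mathcal N(0,Q)$ rows and $\|Q\|\le C$. Let $\varphi$ be $\sigma$ or the identity. Then $\Pr(\|\varphi(Z)\|>s\sqrt n)\le e^{-cs^2n}$ for all $s$ above a constant. In particular, the $L^r$ norms of $\|\varphi(Z)\|/\sqrt n$ are uniformly bounded for $1\le r\le n$.*

*Proof.* Write $Z=YQ^{1/2}$ with $Y$ standard Gaussian. For unit vectors $u,v$, the variable $u^T\varphi(YQ^{1/2})v$ is odd in $Y$, hence centered, and it is $C$-Lipschitz in the Frobenius norm. The operator norm is at most twice the maximum of these variables over a pair of $1/4$-nets, which have at most $e^{Cn}$ points. Apply Gaussian concentration and a union bound. ∎

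The last lemma is the key estimate. Let $E_{jk}=e_je_k^T\in\mathbb R^{p\times n}$.

**Lemma 3.** *Let $p\le Cn$ and $r\in\{2,3\}$. Let $T$ be an $r$-linear form on $\mathbb R^{p\times n}$ with $|T[\Delta_1,\dots,\Delta_r]|\le\prod_i\|\Delta_i\|$. For any $n\times n$ matrices $M_{ij}$ of norm at most one,*
$$\Big|\sum_{j=1}^p\sum_{k=1}^nT[E_{jk}M_{1j},\dots,E_{jk}M_{rj}]\Big|\le Cn(\log n)^{3/2}.$$

*Proof.* Draw $k_1,\dots,k_p$ independently and uniformly from $\{1,\dots,n\}$, and put $\Delta_i=\sum_jE_{jk_j}M_{ij}$. Independently, draw $p\times p$ diagonal matrices $U_1,\dots,U_{r-1}$ of independent uniform signs, and let $U_r$ be their product. Expand $T[U_1\Delta_1,\dots,U_r\Delta_r]$ over the rows of its arguments. Averaging over the signs removes every term except those that use the same row in all arguments. The sum in the lemma therefore equals
$$n\,\mathbb E\,T[U_1\Delta_1,\dots,U_r\Delta_r],$$
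which is at most $n\,\mathbb E\prod_i\|\Delta_i\|$ in absolute value.

Now $\Delta_i^T\Delta_i=\sum_jM_{ij}^Te_{k_j}e_{k_j}^TM_{ij}$ is a sum of independent matrices between $0$ and $I$. Its mean $\frac1n\sum_jM_{ij}^TM_{ij}$ has norm at most $p/n$. By the matrix Chernoff bound, $\Pr(\|\Delta_i\|^2\ge t)\le ne^{-t}$ for $t\ge e^2p/n$. Hence $\mathbb E\|\Delta_i\|^r\le C(\log n)^{r/2}$, and Hölder's inequality finishes the proof. ∎

## B Proof of Theorem 1

Take $\Gamma$ independent of $Z$ and set
$$A_t=\frac{\sqrt t\,\sigma(Z)+\sqrt{1-t}\,\Gamma}{\sqrt n}.$$
Write $f_{j;k}$, $f_{j;kl}$, $f_{j;kli}$ for the partial derivatives of $f$ at $A_t$ with respect to the entries $k,l,i$ of row $j$. For $0<t<1$,
$$\frac d{dt}\mathbb Ef(A_t)=\frac1{2\sqrt n}\sum_{j,k}\mathbb E\Big[\Big(\frac{\sigma(Z_{jk})}{\sqrt t}-\frac{\Gamma_{jk}}{\sqrt{1-t}}\Big)f_{j;k}\Big].$$
All integrands have polynomial growth, which justifies this differentiation and the uses of Lemma 1 below.

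### B.1 First Integration by Parts

With $r$ uniform on $[0,1]$ and independent of $\xi$, define
$$\tau_k(x)=\mathbb E\,\sigma'\big(rx+\sqrt{(1-r^2)Q_{kk}}\,\xi\big),\qquad H_{j;kl}=\tau_k(Z_{jk})\,Q_{kl}\,\sigma'(Z_{jl}).$$
Then $|\tau_k|,|\tau_k'|\le C$ and $\tau_k(Z_{jk})=\mathbb E[\sigma'(Z^*_{jk})\mid Z]$. Since $\sigma(Z_{jk})$ is centered, Lemma 1 gives
$$K_{kl}=\mathbb EH_{j;kl},\qquad \mathbb E[\sigma(Z_{jk})f_{j;k}]=\sqrt{t/n}\,\sum_l\mathbb E[H_{j;kl}f_{j;kl}].$$
Likewise $\mathbb E[\Gamma_{jk}f_{j;k}]=\sqrt{(1-t)/n}\,\sum_lK'_{kl}\,\mathbb Ef_{j;kl}$. Therefore
$$\frac d{dt}\mathbb Ef(A_t)=\frac1{2n}\sum_{j,k}\mathbb E\,\nabla^2f(A_t)[E_{jk},E_{jk}(K-K')]+\frac1{2n}\sum_{j,k,l}\mathrm{Cov}(H_{j;kl},f_{j;kl}).\tag{5}$$

### B.2 Second Integration by Parts and Final Steps

Applying Lemma 1 again, conditionally on $\Gamma$, shows that $\mathrm{Cov}(H_{j;kl},f_{j;kl})$ equals
$$\sqrt{\frac tn}\sum_i\mathbb E\Big[Q_{kl}\Big(\tau_k'(Z^*_{jk})\sigma'(Z^*_{jl})Q_{ki}+\tau_k(Z^*_{jk})\sigma''(Z^*_{jl})Q_{li}\Big)\sigma'(Z_{ji})f_{j;kli}\Big].$$
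Sum over $j,k,l$, and exchange the names $k$ and $l$ in the second summand. The last term of (5) becomes a sum of two expressions of the form
$$\frac{\sqrt t}{2n^{3/2}}\ \mathbb E\sum_{j,k}\nabla^3f(A_t)\big[E_{jk}S_j,\ E_{jk}QS_j',\ E_{jk}QS_j''\big],\tag{6}$$
where $S_j,S_j',S_j''$ are diagonal matrices with bounded entries. Explicitly, their $k$th entries are $\tau_k'(Z^*_{jk}),\sigma'(Z^*_{jk}),\sigma'(Z_{jk})$ in the first expression, and $\sigma''(Z^*_{jk}),\tau_k(Z^*_{jk}),\sigma'(Z_{jk})$ in the second.

For each fixed value of $(Z,Z^*,\Gamma)$, apply Lemma 3 to the first sum in (5) and to the sum in (6). This gives
$$\Big|\frac d{dt}\mathbb Ef(A_t)\Big|\le CB(\log n)^{3/2}\Big(\|K-K'\|+\frac1{\sqrt n}\Big)\,\mathbb E(1+\|A_t\|)^b.$$
The last expectation is bounded by Lemma 2. Integrating over $t$ proves the theorem. ∎

## C Proof of Theorems 2 and 3

### C.1 Proof of Theorem 2

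Abbreviate $a=\alpha_{l-1}$, $\rho_1=\rho_{1,l}$ and $\rho_2=\rho_{2,l}$. Put $a_k=\sqrt{Q_{kk}}$ and $d_k=\mathbb E\sigma'(a_k\xi)$. By regularity and A3,
$$a_k=a+O(\epsilon_n),\qquad d_k=\rho_1+O(\epsilon_n),\qquad K_{kk}=\alpha_l^2+O(\epsilon_n).$$
Let $c_{ki}$ be the coefficients of $\sigma(a_k\,\cdot)$ in the orthonormal Hermite basis. Only odd $i$ occur, $\sum_ic_{ki}^2\le C$, and $c_{k1}=a_kd_k$. Mehler's formula gives
$$K_{kk'}=\sum_{i\text{ odd}}c_{ki}c_{k'i}\Big(\frac{Q_{kk'}}{a_ka_{k'}}\Big)^i=d_kQ_{kk'}d_{k'}+O(|Q_{kk'}|^3).$$

Consider the symmetric matrix $K-\mathrm{diag}(d)\,Q\,\mathrm{diag}(d)-\rho_2^2I$. Its diagonal entries are $O(\epsilon_n)$. In row $k$, the absolute values of its other entries sum to at most $C\epsilon_n\sum_{k'}Q_{kk'}^2\le C\epsilon_n\|Q\|^2$. Its operator norm is thus $O(\epsilon_n)$. Replacing $\mathrm{diag}(d)$ by $\rho_1I$ costs another $O(\epsilon_n)$, which proves the first claim.

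In particular, all entries of $K-\alpha_l^2I$ are $O(\epsilon_n)$. Each entry of $\sigma(Z)^T\sigma(Z)/p$ is an average of $p$ independent products of two sub-Gaussian variables, and its mean is the corresponding entry of $K$. By Bernstein's inequality, all these entries are within $\epsilon_n$ of their means, except with probability $2n^2e^{-c\log^2n}$. Lemma 2 bounds the operator norm. ∎

### C.2 Proof of (4)

Let $F_l$ be the output, including $V$ and $D$, of the network whose first $l$ layers are nonlinear and whose remaining layers are linearized. Then $F_L=F$ and $F_0=G$. With $Y=\rho_{1,l}W^{(l)}X^{(l-1)}+\rho_{2,l}\Xi^{(l)}$, we can write
$$\frac{F_l}{\sqrt n}=P\frac{X^{(l)}}{\sqrt n}+N,\qquad \frac{F_{l-1}}{\sqrt n}=P\frac{Y}{\sqrt n}+N.\tag{7}$$
Here $P$ and $N$ are formed by sums and products from blocks of $D$, from $V/\sqrt n$, and from $W^{(i)}$ and $\Xi^{(i)}/\sqrt n$ with $i>l$. They are independent of the first $l$ layers, and their norms have bounded moments by Lemma 2. If $f$ is $(B,b)$-tame, then $A\mapsto f(PA+N)$ is $(B',b)$-tame with $B'=B(1+\|P\|+\|N\|)^{b+3}$, and $\mathbb EB'\le C$.

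Let $\Omega$ be the event that $Q=X^{(l-1)T}X^{(l-1)}/p_{l-1}$ is $\alpha_{l-1}$-regular. Iterating Theorem 2 gives $\Pr(\Omega^c)\le Ce^{-c\log^2n}$. Condition on $X^{(l-1)}$, $P$ and $N$. The rows of $W^{(l)}X^{(l-1)}$ are then independent $\mathcal N(0,Q)$, and those of $Y$ are independent $\mathcal N(0,\rho_{1,l}^2Q+\rho_{2,l}^2I)$. Theorems 1 and 2 give
$$\big|\mathbb E\big[\mathbf 1_\Omega\,\big(f(F_l/\sqrt n)-f(F_{l-1}/\sqrt n)\big)\big]\big|\le C\delta_n.$$

For the complement, note that $|f(A)-f(0)|\le B(1+\|A\|)^{b+1}$, and that $\|X^{(i)}\|_{\mathrm{Fr}}\le C\|W^{(i)}\|\,\|X^{(i-1)}\|_{\mathrm{Fr}}$ in the Frobenius norm. The difference above therefore has second moment at most $n^C$. By Cauchy–Schwarz, $\Omega^c$ contributes $o(1/n)$. Summing over $l$ proves (4). ∎

The same split, according to whether the last layer is regular, gives $\mathbb E\|F\|\le C\sqrt n$. Lemma 2 gives $\mathbb E\|G\|\le C\sqrt n$ directly.

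### C.3 Proof of Theorem 3

Define
$$\Lambda(z)=\frac1n\sum_k\ell\big(\sqrt{n/p_L}\,z_k,y_k\big),\qquad \mathcal L(\theta,A,s)=\Lambda(A^T\theta)+R(\theta)+s\,h(\theta).$$
Problem (1) is the case $A=F/\sqrt n$, $s=0$. The derivative tensors of $\Lambda$ are diagonal, so A2 and A6 give
$$\|\nabla\Lambda(0)\|+\|\nabla^2\Lambda(0)\|+\sup_z\|\nabla^3\Lambda(z)\|\le C.\tag{8}$$
Taylor's formula along a unit step shows that $\nabla h$ is bounded. For $|s|$ below a constant, $\mathcal L$ is $\mu/2$-strongly convex in $\theta$. Let $\hat\theta(A,s)$ be its minimizer and $\mathcal V(A,s)$ its minimum. Strong convexity gives
$$\|\hat\theta\|\le\frac2\mu\,\|A\nabla\Lambda(0)+s\nabla h(0)\|\le C(1+\|A\|).\tag{9}$$

Call a quantity *moderate* if its norm is at most $C(1+\|A\|)^C$. The bilinear map $(A,\theta)\mapsto A^T\theta$ has norm one. By (8), (9) and the chain rule, the derivatives of $\mathcal L$ of orders one to three are moderate at $(\hat\theta,A,s)$. Writing $x=(A,s)$, the implicit function theorem gives
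$$\nabla\hat\theta=-(\partial_\theta^2\mathcal L)^{-1}\partial_x\partial_\theta\mathcal L,\qquad \nabla\mathcal V=\partial_x\mathcal L,\tag{10}$$
where the right sides are evaluated at $(\hat\theta(x),x)$ and $\|(\partial_\theta^2\mathcal L)^{-1}\|\le2/\mu$.

Differentiating (10) expresses $\nabla^r\hat\theta$ and $\nabla^{r+1}\mathcal V$ as sums of a fixed number of terms. Each term is a composition of this inverse with derivatives of $\mathcal L$ of order at most $r+1$, and norms are submultiplicative under composition. Hence the first three derivatives of $\mathcal V$ are moderate.

*Part 1.* The function $\psi(\mathcal V(\cdot,0))$ is tame, so (4) gives (2).

*Part 2.* By (10), $\partial_s\mathcal V(A,0)=h(\hat\theta(A,0))$. Since $\partial_s^3\mathcal V$ is moderate,
$$\Big|h(\hat\theta(A,0))-\frac{\mathcal V(A,s)-\mathcal V(A,-s)}{2s}\Big|\le Cs^2(1+\|A\|)^C.$$
The argument at the end of C.2 bounds every fixed moment of $\|F\|/\sqrt n$ and $\|G\|/\sqrt n$. Applying (4) to the tame functions $\mathcal V(\cdot,\pm s)$ therefore bounds the left side of (3) by $C(s^2+\delta_n/s)$. Take $s=\delta_n^{1/3}$.

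In case (a), $\|\nabla\Lambda(0)\|\le C/\sqrt n$. By (9), both $\mathbb Eh(\hat\theta_F)$ and $\mathbb Eh(\hat\theta_G)$ are then within $C/\sqrt n$ of $h(0)$.

In case (b), the fourth derivatives of $\mathcal L(\cdot,\cdot,0)$ are moderate too, and so is the third derivative of $\hat\theta(\cdot,0)$. Thus $h(\hat\theta(\cdot,0))$ is tame, and (4) applies to it directly. ∎

## D Proof of Theorem 4

Take $L=1$, $p_0=p_1=n$, $X=\sqrt n\,I$ and $\sigma=\tanh$. Let $U$ stand for either $X^{(1)}$ or $\Gamma^{(1)}$. Its entries are independent copies of a symmetric variable $u$ of variance $\alpha_1^2$. In the first model $|u|<1$, and in the second $u$ is Gaussian. The two characteristic functions are analytic and distinct. We may thus fix an arbitrarily small $\omega>0$ for which $\kappa=\mathbb E\cos(\omega u)$ differs between the models.

**Part 1.** Let $q=0$, $D=e_1e_1^T$, $R(\theta)=\frac12\|\theta\|^2$, $y=\sqrt n\,e_1$, and $\ell(t,y)=\frac12(1+y^2)(t-y)^2$. The objective is
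$$\frac{n+1}2-\Big(1+\frac1n\Big)U_{11}\theta_1+\frac12\Big(\frac{U_{11}^2}n+\frac1{n^2}\sum_kU_{1k}^2\Big)\theta_1^2+\frac12\|\theta\|^2.$$
Up to errors vanishing in probability, $\hat\theta_1=U_{11}$ and $\mathcal E_{train}=\frac{n+1}2-\frac12U_{11}^2$. Let $h$ be a smooth nonnegative bump in $\theta_1$ supported in $[2,3]$. Let $\psi\ge0$ be smooth, $1$-periodic, zero on $[-\frac12,0]$, and not identically zero. Along odd $n$, both expectations tend to zero for $F$ and to positive limits for $G$.

**Part 2.** Let $q=0$, $D=\mathrm{diag}(1,\dots,1,0)$, $y=\sqrt n\,e_1$, and $\ell(t,y)=\frac12\sqrt{1+y^2}\,(t-y)^2$. Then A2 and A6 hold, and
$$\|\nabla\Lambda(z)+e_1\|\le C(1+\|z\|)/\sqrt n.$$
Write $\theta=(x,s)\in\mathbb R^{n-1}\times\mathbb R$ and set
$$R(\theta)=\tfrac12\|\theta\|^2+\Pi(x)\sin(n^{1/6}s),\qquad \Pi(x)=n^{-3/2}\sum_{j<n}\big(1-\cos(\omega\sqrt n\,x_j)\big).$$
We have $|\Pi|,\|\nabla\Pi\|,\|\nabla^2\Pi\|\le C/\sqrt n$ and $\|\nabla^3\Pi\|\le C$. Hence $\|\nabla^2R-I\|\le Cn^{-1/6}$ and $\|\nabla^3R\|\le C$. Also $\nabla R(0)=0$, so A1 holds.

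By (9) and stationarity in $x$, the distance from $\hat x$ to $(U_{j1}/\sqrt n)_{j<n}$ tends to zero in probability. Since $\sqrt n\,\Pi$ is $C$-Lipschitz, the law of large numbers gives $\sqrt n\,\Pi(\hat x)\to1-\kappa$. Stationarity in $s$ reads
$$\hat s=-n^{1/6}\,\Pi(\hat x)\cos(n^{1/6}\hat s).$$
So $|\hat s|\le2n^{-1/3}$, and $n^{1/3}\hat s\to\kappa-1$ in probability. For $h(\theta)=\sin s$, bounded convergence gives $n^{1/3}\,\mathbb Eh(\hat\theta)\to\kappa-1$. This limit differs between the models.

**Part 3.** Let $q=n$, and let $D$ keep the first feature and all noise coordinates. The feature vectors are then $z_k=(U_{1k},v_k)$, where $v_k$ is the $k$th column of $V$. Denote their average by $\bar z=(\bar u,\bar v)$. Take $\ell(t,y)=\eta\chi(t)-t$, where $\chi(t)=t^2+\cos t$ and $\eta>0$ is a small constant.

Let $\varphi$ be smooth, supported in $[\frac14,4]$, and equal to one on $[\frac12,2]$. Let $R$ be the convex conjugate of
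$$R^*(s,x)=\tfrac12(s^2+\|x\|^2)+\omega\sin(s)\,\varphi(\|x\|^2).$$
For small $\omega$ we have $\frac12I\preceq\nabla^2R^*\preceq2I$, $\|\nabla^3R^*\|\le C$ and $\nabla R^*(0)=0$. Since $\nabla R$ is the inverse map of $\nabla R^*$, A1 holds.

The unscaled objective is $R(\theta)-\theta^T\bar z+\eta S(\theta)$, where $S(\theta)=\frac1n\sum_k\chi(\theta^Tz_k)$ is convex. Its first two terms are minimized at $\theta_0=\nabla R^*(\bar z)$. As $\bar u\to0$ and $\|\bar v\|\to1$, their minimum $-R^*(\bar z)$ tends to $-\frac12$, and $\theta_0=(\bar u+\omega\cos\bar u,\bar v)$ with probability tending to one.

Given $\bar v$, the numbers $\bar v^Tv_k$ have the joint law of $\|\bar v\|^2+\|\bar v\|(\xi_k-\bar\xi)$, with independent standard normal $\xi_k$ of average $\bar\xi$. Hence, in probability,
$$S(\theta_0)\to\mathbb E\chi(\omega u+1+\xi)=\omega^2\alpha_1^2+2+\kappa\,e^{-1/2}\cos1.$$
By strong convexity, the objective at $\theta_0$ exceeds its minimum by at most $\eta^2\|\nabla S(\theta_0)\|^2$. By Lemma 2, this is at most $C\eta^2$ with probability tending to one, with $C$ independent of $\eta$. The two training errors thus lie, with probability tending to one, within $C\eta^2$ of two constants that are at least $c\eta$ apart. For small $\eta$, a smooth step function $\psi$ separates them. ∎

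## E Proof of Theorem 5

Now $\Lambda(z)=\frac1n\sum_k\ell(\sqrt n\,z_k,y_k)$, so
$$\|\nabla\Lambda\|_\infty\le C/\sqrt n,\qquad\|\nabla^2\Lambda\|\le C,\qquad\|\nabla^3\Lambda\|\le C\sqrt n.$$
We repeat the proof of (2). Only the terms containing $\nabla^3\Lambda$ need a new estimate.

Fix a layer in (7) and condition on a regular input to it. Put $\tilde A=PA+N$, $\mathcal L(\theta,A)=\Lambda(\tilde A^T\theta)+R(\theta)$ and $f=\psi\circ\mathcal V$, where $\mathcal V(A)=\min_\theta\mathcal L$. The matrices $A_t$, $P$ and $N$ are generated by finitely many independent standard Gaussian matrices $Y_i$. Let $\Theta$ denote any fixed polynomial in $\|\sigma(Z)\|/\sqrt n$ and the $\|Y_i\|/\sqrt n$.

**The extra term.** For a direction $\Delta$, let $\bar\Delta=(\nabla\hat\theta[\Delta],\Delta)$. Differentiating the stationarity condition gives $\nabla^2\mathcal L[(\cdot,0),\bar\Delta]=0$. Consequently
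$$\nabla^r\mathcal V[\Delta_1,\dots,\Delta_r]=\nabla^r\mathcal L[\bar\Delta_1,\dots,\bar\Delta_r],\qquad r=1,2,3.$$
At $A_t$, the first three derivatives of $f$ are therefore bounded by $\Theta$, apart from the term $\psi'(\mathcal V)\,\nabla^3\Lambda[J\Delta_1,J\Delta_2,J\Delta_3]$. Here, with $w=P^T\hat\theta$ and $\lambda=\nabla\Lambda(\tilde A^T\hat\theta)$,
$$J\Delta=\Delta^Tw-\tilde A^T(\partial_\theta^2\mathcal L)^{-1}\big(P\Delta\lambda+\tilde A\,\nabla^2\Lambda\,\Delta^Tw\big).$$
For $\|M\|\le C$, it follows that $\|J(E_{jk}M)\|\le\Theta\,(|w_j|+|(M\lambda)_k|)$.

For the first argument in (6), $M$ is diagonal, so this bound is at most $\Theta(\|w\|_\infty+n^{-1/2})$. For each of the other two arguments, the sum of its squares over $j,k$ is at most $\Theta n$. By Cauchy–Schwarz, the extra term contributes at most
$$\mathbb E\big[\Theta\,(\|w\|_\infty+n^{-1/2})\big]\tag{11}$$
to (6).

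**Bounding $w$.** Negate $Z$, $\Gamma$, $V$ and the noise matrices of the later layers. This preserves the joint law, fixes $P$, and negates $\tilde A$. Since $R$ is even, it negates $\hat\theta$ and $w$. Thus $\mathbb Ew=0$.

Each $Y_i$ enters with a factor of order $n^{-1/2}$, and $\sigma$ is Lipschitz. By (10), the gradient of $w_j$ with respect to all the $Y_i$ has Euclidean norm at most $\Theta/\sqrt n$. The Maurey–Pisier inequality [9] states that a $C^1$ function $g$ of a standard Gaussian vector satisfies
$$\|g-\mathbb Eg\|_{L^r}\le C\sqrt r\,\big\|\,\|\nabla g\|\,\big\|_{L^r},\qquad r\ge2.$$
Take $r=\log n$. By Lemma 2, the $L^r$ norm of $\|w\|_\infty$ is at most $Cp^{1/r}\sqrt{r/n}\le C\sqrt{\log n/n}$. So (11) is $O(\delta_n)$, and (2) follows.

**The minimizer.** The laws of $F$ and $G$ are symmetric, and hence so are those of $\hat\theta_F$ and $\hat\theta_G$. We may therefore replace $h$ by its even part. For small $s$, the bound (2) with $\psi(x)=x$ then applies to the regularizer $R+sh$. By (10), the second derivative of the optimal value in $s$ is at most $2\sup\|\nabla h\|^2/\mu$ in absolute value. A difference quotient now bounds the left side of (3) by $C(s+\delta_n/s)$. Take $s=\delta_n^{1/2}$. ∎
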